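# A Short Proof of LP Tightness for Almost Balanced Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming (LP) relaxations are a standard way to search for a most probable configuration of a binary pairwise graphical model. Weller, Rowland and Sontag (2016) proved that the relaxation over the triplet-consistent polytope, LP+TRI, is tight for almost balanced models, and more generally whenever every block is almost balanced. We give a short, self-contained proof. Each variable is assigned an interval, and all variables are rounded with one uniform random number. The overlap of two intervals is the least of four quantities, and each of these is bounded below by a single constraint of the LP. The same idea shows that clusters of size $k+2$ suffice for models that become balanced after deleting $k$ variables, which answers a question of those authors.

## 1 INTRODUCTION

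Finding a most probable configuration of a Markov random field, known as *maximum a posteriori* (MAP) inference, is NP-hard even for binary pairwise models. A common remedy is to optimize over marginals that need only be consistent on small clusters. Pairs give the *local polytope* LOC, and triplets give the smaller polytope TRI. A relaxation is *tight* if it has the same optimum value as the discrete problem.

Weller, Rowland and Sontag (2016), henceforth WRS, showed that LP+TRI is tight whenever one variable meets every frustrated cycle. They extended this to models in which each block has that property. Their proof perturbs an optimal vertex while preserving every binding constraint. It requires structural results on the edge marginals and a long case analysis, part of it checked by computer (their §§9–13).

Other routes pass through the theory of signed graphs. Weller (2016) characterized tightness of LP+TRI by a forbidden odd-$K_5$ minor; see also Michini (2021). This is more general, but it rests on the deep theorem of Guenin (2001), and even the short proof of that theorem by Schrijver (2002) uses Lehman's theorem on minimally nonideal matrices. The closest classical result is that of Barahona (1983): a graph is weakly bipartite if two vertices meet all its odd cycles. That result comes from the two-commodity flow theorem of Hu (1963), and must be translated from odd cycle covers to TRI. Rowland et al. (2017) strengthened the theorem of WRS.¹

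Our proof works directly with the inequalities that define TRI. It needs no duality, flows, minors or analysis of vertices, and it does not assume that LP+LOC is tight for balanced models. It combines two standard ideas into one explicit formula. The first is rounding with a shared threshold (Bertsimas et al., 1999; Kleinberg and Tardos, 2002). The second is conditioning on a variable in a lift-and-project relaxation (Sherali and Adams, 1990; Lovász and Schrijver, 1991). The formula is also closely related to an embedding used by Linial et al. (1995), as we explain in §3.1.

After the definitions in §2, we prove the main theorem in §3. In §4 we extend it to blocks, and recover the results of WRS on fixing one marginal. Larger clusters are treated in §5.

¹ As we recall it, their refinement is that only triplets containing the special variable are needed. Our proof gives this too, and we claim no priority for it. We had only a summary of that paper available, so we have not compared the two proofs in detail.

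## 2 PRELIMINARIES

A binary pairwise model on a graph $(\mathcal V,\mathcal E)$ gives each $x\in\{0,1\}^{\mathcal V}$ the score

$$f(x)=\sum_{i\in\mathcal V}\theta_i x_i+\sum_{ij\in\mathcal E}W_{ij}x_ix_j,$$

where the parameters are arbitrary reals. An edge is *attractive* if $W_{ij}>0$ and *repulsive* if $W_{ij}<0$. We delete edges of weight zero, which preserves every hypothesis below.

The relaxation has a coordinate $q_i\in[0,1]$ for each variable, and a coordinate $q_{ij}=q_{ji}$ for each pair of distinct variables, adjacent or not. Its objective is

$$w\cdot q=\sum_{i\in\mathcal V}\theta_i q_i+\sum_{ij\in\mathcal E}W_{ij}q_{ij}.$$

The polytope LOC is given by

$$q_{ij}\ge0,\qquad q_i-q_{ij}\ge0,\qquad q_j-q_{ij}\ge0,\qquad 1-q_i-q_j+q_{ij}\ge0. \tag{1}$$

The polytope TRI also requires, for all distinct $i,j,k$,

$$q_i+q_{jk}-q_{ij}-q_{ik}\ge0, \tag{2}$$

$$1-q_i-q_j-q_k+q_{ij}+q_{ik}+q_{jk}\ge0. \tag{3}$$

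Each configuration $x$ gives an integral vertex $q_i=x_i$, $q_{ij}=x_ix_j$ of TRI, with value $f(x)$. Hence LP+TRI is tight exactly when $w\cdot q\le\max_x f(x)$ for all $q\in\mathrm{TRI}$.

### 2.1 Flipping, Balance and Blocks

*Flipping* variable $i$ replaces $x_i$ by $1-x_i$. In the relaxation it is the involution

$$q_i\mapsto1-q_i,\qquad q_{ij}\mapsto q_j-q_{ij}\quad(j\ne i).$$

This map permutes the constraints. In (1) it exchanges the first expression with the third, and the second with the fourth. On a triplet $\{i,j,k\}$ it exchanges (2) with (3), and it exchanges the other two instances of (2) with each other. So it preserves TRI and its integral points. The objective becomes, up to a constant, that of a model with new singleton parameters and with the weights of the edges at $i$ negated. Tightness is therefore unaffected by flipping.

A cycle is *frustrated* if it has an odd number of repulsive edges, a property that flipping preserves. A model is *balanced* if it has no frustrated cycle. It is *almost balanced* if deleting some *special variable* $s$ leaves a balanced model.

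A balanced model can be flipped so that all its edges are attractive (Harary, 1953). Indeed, root a spanning forest and flip each variable whose path to its root has an odd number of repulsive edges. The forest edges become attractive, and any remaining repulsive edge would close a frustrated cycle.

A *block* is a maximal 2-connected subgraph, a bridge, or an isolated vertex.

## 3 RESULTS FOR TRIPLET POLYTOPE

The main theorem is the following.

**Theorem 1** (WRS, Theorem 8). *LP+TRI is tight for every almost balanced model.*

We deduce it from a lemma that does not involve the potentials.

**Lemma 2.** *For any $q\in\mathrm{TRI}$ and $s\in\mathcal V$, there is a random configuration $X$ with $\mathbb E X_i=q_i$ for all $i$, and*

$$\mathbb E[X_sX_i]=q_{si}\quad(i\neq s),\qquad\qquad \mathbb E[X_iX_j]\ge q_{ij}\quad(i,j,s\text{ distinct}).$$

*Proof.* Put $a_i=q_{si}$ and $b_i=q_i-q_{si}$ for $i\ne s$, and put $a_s=q_s$, $b_s=0$. By (1), we have $0\le a_i\le q_s$ and $0\le b_i\le1-q_s$. Draw $U$ uniformly from $[-q_s,\,1-q_s)$, and set

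$$X_i=1\iff -a_i\le U<b_i.$$

Measuring lengths on each side of zero (Figure 1) gives $\mathbb EX_i=a_i+b_i=q_i$ and

$$\mathbb E[X_iX_j]=\min(a_i,a_j)+\min(b_i,b_j).$$

For $j=s$ this equals $a_i=q_{si}$. For $i,j\ne s$ it is the least of

$$a_i+b_i=q_i,\qquad a_j+b_j=q_j,\qquad a_j+b_i=q_i+q_{sj}-q_{si},\qquad a_i+b_j=q_j+q_{si}-q_{sj}.$$

The first two are at least $q_{ij}$ by (1), and the last two are at least $q_{ij}$ by (2). ∎

```
           -q_s                 0                1-q_s
range of U   [------------------|------------------)
X_s = 1      [==================)
X_i = 1           [=====a_i=====|==b_i==)
X_j = 1                 [==a_j==|=====b_j=====)
```

*Figure 1: Each variable takes the value 1 when $U$ falls in its interval.*

*Proof of Theorem 1.* Let $s$ be the special variable. After flipping, every edge not incident to $s$ is attractive. Given $q\in\mathrm{TRI}$, take $X$ from Lemma 2. Then

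$$\max_x f(x)\ \ge\ \mathbb Ef(X)\ =\ w\cdot q+\sum_{ij\in\mathcal E:\ i,j\ne s}W_{ij}\bigl(\mathbb E[X_iX_j]-q_{ij}\bigr)\ \ge\ w\cdot q. \qquad ∎$$

### 3.1 Remarks

**Constraints used.** Apart from (1), the proof of Theorem 1 needs only two triangle inequalities for each edge $ij$ not incident to $s$. Both belong to the triplet $\{s,i,j\}$. An LP with $O(|\mathcal V|+|\mathcal E|)$ variables and constraints is therefore already tight.

**Origin of the intervals.** The numbers $a_i$ and $b_i$ are the masses that $q$ gives to $\{x_i=1,x_s=1\}$ and $\{x_i=1,x_s=0\}$. So the sign of $U$ selects $X_s$, and $|U|$ is a shared threshold for the other variables.

There is also a metric reading. Add a point $0$, and put $d(0,i)=q_i$ and $d(s,i)=q_s+q_i-2q_{si}$. Then, for $i,j\ne s$,

$$\Pr(X_i\ne X_j)=|a_i-a_j|+|b_i-b_j|=\max_{t\in\{0,s\}}|d(t,i)-d(t,j)|.$$

This is the isometry between the $\ell_1$ and $\ell_\infty$ planes, applied to distances from two terminals. Linial et al. (1995) used that device to derive Hu's theorem.

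## 4 MODEL DECOMPOSITION RESULTS

Call a random configuration $X$ a *rounding* of $q$ if

$$\mathbb EX_i=q_i\quad(i\in\mathcal V),\qquad\qquad W_{ij}\bigl(\mathbb E[X_iX_j]-q_{ij}\bigr)\ge0\quad(ij\in\mathcal E). \tag{4}$$

A rounding satisfies $\mathbb Ef(X)\ge w\cdot q$. Flipping a variable in the model, in $q$ and in $X$ preserves (4), because both factors change sign on each incident edge. Thus §3 shows that in an almost balanced model, every $q\in\mathrm{TRI}$ has a rounding. Since roundings preserve singleton marginals, they can be joined at cut vertices.

**Theorem 3** (WRS, §5.1). *If every block of a model is almost balanced, then LP+TRI is tight.*

*Proof.* We construct a rounding of any $q\in\mathrm{TRI}$. The restriction of $q$ to a block satisfies (1)–(3), so it has a rounding on that block. By traversing the forest of blocks and cut vertices, order the blocks so that each shares at most one variable with the union of its predecessors.

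Sample the blocks in this order, each from its own rounding. If a block contains a variable $v$ that has already been sampled, condition on the value of $X_v$. Both the earlier sample and the new block's rounding give $X_v$ mean $q_v$. So we condition only on events of positive probability, and the new block receives exactly the distribution of its rounding. Every variable and every edge lies in a block, so (4) holds for the whole model. ∎

The proof also describes every optimum. If $q$ is optimal, then its rounding has $\mathbb Ef(X)=w\cdot q=\max f$. Hence $X$ is almost surely a MAP configuration, and every inequality in (4) is an equality. On the coordinates in $\mathcal V\cup\mathcal E$, the point $q$ is thus a convex combination of MAP configurations.

WRS reach Theorem 1 through their Theorems 9 and 11, which concern fixing the marginal of the special variable. These now follow, and for any variable.

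**Corollary 4.** *Suppose every block is almost balanced. Let $v\in\mathcal V$, and for $c\in\{0,1\}$ let $x^c$ maximize $f$ subject to $x_v=c$. Then for all $t\in[0,1]$,*

$$\max\{w\cdot q:\ q\in\mathrm{TRI},\ q_v=t\}=(1-t)f(x^0)+tf(x^1).$$

*The maximum is attained by the marginals of the mixture of $x^0$ and $x^1$ with weights $1-t$ and $t$.*

*Proof.* If $q_v=t$, then a rounding of $q$ has $\Pr(X_v=1)=t$. Therefore $w\cdot q\le\mathbb Ef(X)\le(1-t)f(x^0)+tf(x^1)$. The mixture is feasible and attains this bound. ∎

In this mixture, each variable is constant, equal to $X_v$, or equal to $1-X_v$. So all singleton marginals lie in $\{0,t,1-t,1\}$. Any two nonconstant variables are always equal or always opposite, and any cycle on them has an even number of opposite pairs. This is the locking structure in Theorem 11 of WRS.

## 5 RESULTS FOR HIGHER ORDER POLYTOPES

For $r\ge2$, the Sherali-Adams polytope $\mathcal L_r$ is defined by families of distributions $\mu_A$ on $\{0,1\}^A$, one for each $A\subseteq\mathcal V$ with $|A|\le r$, that agree under marginalization. Its points $q$ are the singleton and pair moments of such families. WRS (§6) ask whether LP+$\mathcal L_4$ is tight when deleting two variables leaves a balanced model. The answer is yes.

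**Theorem 5.** *If deleting a set $S$ of $k$ variables leaves a balanced model, then LP+$\mathcal L_{k+2}$ is tight.*

*Proof.* Flipping only relabels the states of each $\mu_A$, so we may assume that every edge disjoint from $S$ is attractive. Let $q\in\mathcal L_{k+2}$ come from the family $(\mu_A)$. Draw $X_S$ from $\mu_S$, and independently draw $U$ uniformly from $[0,1)$. Given $X_S=\sigma$, for each $i\notin S$ set

$$X_i=1\iff U<p_i(\sigma),\qquad\text{where } p_i(\sigma)=\mu_{S\cup\{i\}}(x_i=1\mid x_S=\sigma).$$

Then $(X_S,X_i)$ has distribution $\mu_{S\cup\{i\}}$. So $X$ matches $q$ on all singletons and on all pairs that meet $S$. For distinct $i,j\notin S$, consistency gives

$$\mathbb E[X_iX_j\mid X_S=\sigma]=\min\bigl(p_i(\sigma),p_j(\sigma)\bigr)\ge\mu_{S\cup\{i,j\}}(x_i=x_j=1\mid x_S=\sigma).$$

Averaging over $\sigma$ yields $\mathbb E[X_iX_j]\ge q_{ij}$. Hence $X$ is a rounding of $q$, and $w\cdot q\le\max f$. ∎

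By the argument of §4, it is enough for each block to have its own set $S$ of at most $k$ variables.

The familiar clique example shows that $k+2$ cannot be lowered for any $k\ge1$. Take the complete graph on $k+2$ variables, with all $\theta_i=1$ and all $W_{ij}=-1$. Deleting $k$ variables leaves one edge, which is balanced. A configuration with $N$ ones scores $N-\binom N2\le1$. Now give each set of $k+1$ variables the uniform distribution on its states with exactly one 1. These distributions agree on overlaps. They define a point of $\mathcal L_{k+1}$ with $q_i=1/(k+1)$ and $q_{ij}=0$, whose value is $(k+2)/(k+1)>1$.

## 6 DISCUSSION

Tightness for almost balanced models comes from one property of TRI. For any chosen variable $s$, a feasible point can be replaced by a true distribution that keeps all singleton marginals and all pair marginals at $s$, and lowers no other pair marginal. The block theorem and the linearity of the constrained optimum both follow from the preservation of singleton marginals.

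Our argument does not give the full forbidden minor characterization of Weller (2016). It would be interesting to find an equally explicit rounding for every sign pattern on which LP+TRI is tight for all singleton potentials.

## References

F. Barahona. On some weakly bipartite graphs. *Operations Research Letters*, 2, 1983.

D. Bertsimas, C. Teo, and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 24, 1999.

B. Guenin. A characterization of weakly bipartite graphs. *Journal of Combinatorial Theory, Series B*, 83, 2001.

F. Harary. On the notion of balance of a signed graph. *Michigan Mathematical Journal*, 2, 1953.

T. C. Hu. Multi-commodity network flows. *Operations Research*, 11, 1963.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49, 2002.

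N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization*, 1, 1991.

C. Michini. Tight cycle relaxations for the cut polytope. *SIAM Journal on Discrete Mathematics*, 35, 2021.

M. Rowland, A. Pacchiano, and A. Weller. Conditions beyond treewidth for tightness of higher-order LP relaxations. In *AISTATS*, PMLR 54:10–18, 2017.

A. Schrijver. A short proof of Guenin's characterization of weakly bipartite graphs. *Journal of Combinatorial Theory, Series B*, 85, 2002.

H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.

A. Weller. Characterizing tightness of LP relaxations by forbidding signed minors. In *UAI*, 2016.

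A. Weller, M. Rowland, and D. Sontag. Tightness of LP relaxations for almost balanced models. In *AISTATS*, PMLR 51:47–55, 2016.
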